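\documentclass[onecolumn,aps]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fin}{\hfill$\square$}

\begin{document}

\title{On jump processes with the finite-time Kramers-Moyal coefficients of a diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that exact agreement with the finite-time Kramers-Moyal coefficients
of a Langevin model, up to any finite order $N$, does not exclude jumps.
Consider a Langevin equation with smooth coefficients and positive noise
intensity on a bounded interval with reflecting ends. We construct a master
equation with smooth positive jump rates that has the same stationary density
and the same first $N$ finite-time coefficients. The construction works at
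every sampling interval under a monotonicity condition (for additive noise, a
drift of negative slope). Without that condition it works beyond a threshold
interval. Neither this threshold nor the rate of long jumps depends on $N$. In
the remaining cases the coefficients are matched by a piecewise deterministic
process with forced jumps. The first $N$ coefficients of the unconfined
Ornstein-Uhlenbeck process are matched at all multiples of the sampling
interval, by a master equation on an arbitrarily large bounded interval.
\end{abstract}

\maketitle

\section{Introduction}

Langevin equations owe much of their success in data analysis to the fact
that their coefficients can be read from a record \cite{risken,siegert}. For a
time-homogeneous Markov process $X_t$ one forms the finite-time Kramers-Moyal
(KM) coefficients
\begin{equation}
\tilde D_k(x,\tau)=\frac{1}{k!\,\tau}\,
\big\langle (X_\tau-x)^k \,\big|\, X_0=x\big\rangle ,
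\end{equation}
whose limits as $\tau\to0$ are the intrinsic coefficients $D_k(x)$. Only two
of these survive for the It\^o-Langevin equation
\begin{equation}
dX=D_1(X)\,dt+\sqrt{2D_2(X)}\,dW_t . \label{langevin}
\end{equation}
Pawula's theorem \cite{pawula} makes this testable with finitely many
coefficients: if $D_4$ vanishes, so does every $D_k$ with $k\ge3$. At the
opposite extreme are the pure jump processes governed by a master equation. We
write their backward generator as
\begin{equation}
\cA f(x)=\int [f(y)-f(x)]\,j(x,y)\,\mu(dy), \label{master}
\end{equation}
where $\mu$ is the stationary law. Here
$k!\,D_k(x)=\int(y-x)^kj(x,y)\mu(dy)$, and the jumps show up as $D_4>0$.

A record sampled at intervals $\tau$ only gives access to
$\tilde D_k(x,m\tau)$, $m=1,2,\dots$, and the higher orders are then nonzero
even for Eq.~(\ref{langevin}). Anteneodo and Duarte Queir\'os \cite{source},
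extending Ref.~\cite{riera}, computed them for several standard models, so
that one can check whether the observed higher orders are a mere sampling
effect. The adjoint Fokker-Planck equation yields them for general models
\cite{lade} and underlies current fitting procedures
\cite{honisch,callaham}. Short-time expansions have led to criteria for
separating diffusions from jump processes \cite{lehnertz,gorjao,downsampling}.
A disagreement certainly refutes the proposed Langevin model. The question
left open is whether a full agreement confirms it, that is, whether Pawula's
theorem has a counterpart at fixed $\tau$.

It is known that the complete transition density at one lag determines a
reflected scalar diffusion \cite{ghr}, and that it can be used to test for
jumps \cite{aitsahalia}. In the other direction, there are discontinuous
processes with the marginal laws of Brownian motion \cite{hamza}, but these
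are time-inhomogeneous and concern unconditioned laws. Linear systems with
several variables suffer from aliasing \cite{phillips}, but there all the
competing models are diffusions. Random walks approximate the finite-time
coefficients of Eq.~(\ref{langevin}), but only in the limit in which their
jumps disappear. We know of no earlier example of an exact match between a
scalar diffusion and a master equation.

We prove that such a match exists to every finite order $N$. For
Eq.~(\ref{langevin}) on a bounded interval, with smooth coefficients, $D_2>0$
and reflecting ends, we obtain a smooth positive $j$ that reproduces the
stationary density and $\tilde D_1,\dots,\tilde D_N$ at every point, and at any
finite number of multiples of $\tau$ (Theorem~\ref{t:langevin}). This holds
for every $\tau>0$ if $(D_1-D_2'/2)/\sqrt{D_2}$ has negative slope, and for
every such equation once $\tau$ exceeds a threshold independent of $N$. The
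jumps do not fade as $N$ grows, and the intrinsic $D_2$ of the imitating
process can instead be made as small as we please. If forced jumps are allowed
and the stationary density is not prescribed, no restriction on $\tau$ is
needed (Proposition~\ref{p:forced}).

Section~\ref{s:general} contains the general result, which solves the
embedding problem for Markov chains \cite{kingman} on finitely many test
functions, for a class of contracting chains. Section~\ref{s:linear} applies it
to the unconfined Ornstein-Uhlenbeck process, and Section~\ref{s:nonlinear} to
general coefficients.

\section{Matching conditional moments}
\label{s:general}

Let $I=[x_-,x_+]$ be a compact interval. Smooth means $C^\infty$ up to the
boundary, and $\|\cdot\|$ is the (essential) supremum norm or the associated
operator norm. We call a smooth map $\Phi:I\times[0,1]\to I$
\emph{contracting} if, for some continuous $w>0$ and some $\rho<1$,
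\begin{equation}
w(\Phi(x,\xi))\,|\partial_x\Phi(x,\xi)|\le\rho\,w(x)
\qquad\text{for all }x,\xi. \label{contract}
\end{equation}
Each $\Phi(\cdot,\xi)$ then contracts the distance $|\int_x^y w|$. Hence the
Markov operator
\begin{equation}
Tf(x)=\int_0^1 f(\Phi(x,\xi))\,d\xi
\end{equation}
has a unique invariant law $\mu$ \cite{diaconis}. We write
$\mu(f)=\int f\,d\mu$ and $\Pi f=\mu(f)$.

\begin{theorem}\label{t:general}
Let $\Phi$ be contracting, and suppose that $\mu$ has no atoms and has support
$I$. For $\tau,\gamma>0$ put
\begin{equation}
P=e^{-\gamma\tau}\,T+(1-e^{-\gamma\tau})\,\Pi . \label{split}
\end{equation}
Let $V\subset C^\infty(I)$ be a finite-dimensional space containing the
constants, such that $P$ is injective on $\sum_{m\ge0}P^mV$. Then for every
$\eta\in(0,\gamma)$ there is $j\in C^\infty(I\times I)$ such that the
generator (\ref{master}) leaves $\mu$ invariant,
\begin{equation}
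e^{\tau\cA}f=Pf\qquad\text{for all }f\in V, \label{match}
\end{equation}
and, for all $x,y\in I$,
\begin{equation}
j(x,y)\ge\gamma-\eta,\qquad
\int(y'-x)^2\,|j(x,y')-\gamma|\,\mu(dy')\le\eta . \label{rates}
\end{equation}
\end{theorem}

The proof occupies the rest of this section. We measure time in units of
$\tau$. Constants satisfy Eq.~(\ref{match}) automatically, so we replace $V$
by its subspace of functions with $\mu(f)=0$. On such functions
$P=e^{-\gamma}T$.

Kernels and adjoints on $I$ are taken with respect to $\mu$, and $f\otimes g$
is the operator with kernel $f(x)g(y)$. A \emph{correction of size} $\delta$
is an operator $R$ with a smooth real kernel $r$, such that $|r|\le\delta$ and
$R1=R^*1=0$.

It suffices to find a constant $v$ and, for every $\delta>0$, an operator
\begin{equation}
G=h^{-1}(K-1)+R,\qquad e^{G}=T\ \text{ on }V, \label{goal}
\end{equation}
with the following properties: $0<h\le\delta$; $R$ is a correction of size
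$\delta$; $K1=K^*1=1$; and $K$ has a smooth kernel $\kappa\ge0$ that vanishes
for $|x-y|>2vh$. Indeed, $\cA=G+\gamma(\Pi-1)$ is then of the form
(\ref{master}) with $j=h^{-1}\kappa+r+\gamma$, and it leaves $\mu$ invariant.
On functions of zero mean $e^{\cA}=e^{-\gamma}e^G$, which gives
Eq.~(\ref{match}). Moreover $j\ge\gamma-\delta$, and the integral in
Eq.~(\ref{rates}) is at most $(4v^2+|I|^2)\delta$.

\subsubsection{A smooth interpolation of the chain}

We first embed the chain $T$ in a stationary process with differentiable
paths. This process is not Markovian.

Let $\zeta_n$, $n\in\mathbb Z$, be independent uniform points on the unit
sphere of $\mathbb R^3$. Let $t_n=(n+\vartheta)/3$, where $\vartheta$ is
independent of them and uniform on $[0,1]$. During $[t_n,t_{n+1}]$, move from
$\zeta_n$ to $\zeta_{n+1}$ along the shorter great-circle arc. The fraction of
the arc covered is a fixed smooth function of $t-t_n$, constant near both
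ends. Call the third coordinate of the moving point $2\xi_t-1$.

The process $\xi_t$ is stationary, and its first two derivatives have
deterministic bounds. Given $\vartheta$, the moving point has a rotation
invariant law, so $\xi_t$ is uniform on $[0,1]$. If $t\in[t_n,t_{n+1})$, the
path up to time $t$ involves only $\vartheta$ and the $\zeta_m$ with
$m\le n+1$, whereas $\xi_{t+1}$ involves only
$\vartheta,\zeta_{n+3},\zeta_{n+4}$. Therefore $\xi_{t+1}$ is uniform and
independent of $\cF_t=\sigma(\xi_s:s\le t)$. We work on the space $\Omega$ of
paths of $\xi$, with time shifts $\theta_t$ and expectation $\E$.

Set $X^{(0)}_t=x_-$ and $X^{(n+1)}_t=\Phi(X^{(n)}_{t-1},\xi_t)$. By
Eq.~(\ref{contract}) these paths converge uniformly. The limit is a stationary
adapted process with
\begin{equation}
X_{t+1}=\Phi(X_t,\xi_{t+1}), \label{delay}
\end{equation}
and its marginal law is $\mu$. The chain rule gives
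\[
w(X^{(n+1)}_t)\,|\dot X^{(n+1)}_t|\le
\rho\,w(X^{(n)}_{t-1})\,|\dot X^{(n)}_{t-1}|+\text{const},
\]
so the first derivatives are bounded uniformly in $n$. Differentiating again
gives the same inequality for the second derivatives, with another constant.
Consequently $|\dot X_t|\le v$ for a deterministic $v\ge1$, and $\dot X_t$ has
a deterministic Lipschitz constant.

On $L^\infty(\cF_0)$ consider the semigroup of conditioned shifts \cite{kurtz},
\begin{equation}
Q_t\phi=\E[\phi\circ\theta_t\mid\cF_0],\qquad t\ge0 .
\end{equation}
These operators are positive, and they preserve constants and expectations.
Write $\hat f=f(X_0)$. Equation~(\ref{delay}) gives
\begin{equation}
Q_1\hat f=\widehat{Tf}. \label{dilation}
\end{equation}
Since $Q_t\hat f=\E[f(X_t)\mid\cF_0]$, the path bounds imply that
\begin{equation}
t\mapsto Q_t\hat f\ \text{ has a bounded Lipschitz derivative in }
L^\infty(\cF_0)\ \text{ for smooth }f. \label{regular}
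\end{equation}
Let $\cB$ be the closed span of all $Q_t\hat f$ with $t\ge0$ and $f$ smooth.
It is separable and invariant under $Q_t$.

\subsubsection{Storing the past in the state variable}

Next we discretize $Q_h$ in the manner of Ulam \cite{ulam} and place the cells
side by side in $I$. The coarse position will record $X_0$, and the fine
position will record the past.

Fix a dense sequence in $\cB$ and an integer $l$. Cut $I$ into intervals of
length at most $1/l$. Up to a null set, partition $\Omega$ into finitely many
events $\Omega_i\in\cF_0$, of probabilities $\pi_i>0$, such that on each of
them $X_0$ stays in one of these intervals and the first $l$ members of the
dense sequence vary by at most $1/l$. The law $\mu$ of $X_0$ has full support
and no atoms. So we can subdivide the intervals into pieces $I_i$ with
$\mu(I_i)=\pi_i$, where $I_i$ lies in the interval associated with $\Omega_i$.

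Replace the indicators of the $I_i$ by smooth functions $\chi_i\ge0$ with
$\sum_i\chi_i=1$ and $\mu(\chi_i)=\pi_i$. To do so, replace the sharp step at
each cut by a convex combination of a smooth step made just before the cut and
one made just after it, with weights chosen to keep the $\mu$-integral. Make
the steps so narrow that $\mu(\chi_i^2)\ge(1-1/l)\pi_i$, and that
$|x-X_0|\le2/l$ on $\Omega_i$ whenever $\chi_i(x)>0$. Define
\begin{equation}
U\phi=\sum_i\E[\phi\mid\Omega_i]\,\chi_i ,\qquad
U^*f=\sum_i\frac{\mu(\chi_if)}{\pi_i}\,1_{\Omega_i}.
\end{equation}
Both operators are positive and preserve constants and means, and
$\mu(fU\phi)=\E[\phi\,U^*f]$. On $\Omega_i$ the function $U^*U\phi$ is within
$2\|\phi\|/l$ of $\E[\phi\mid\Omega_i]$. Hence, as $l\to\infty$,
\begin{equation}
\|U^*U\phi-\phi\|\to0\quad(\phi\in\cB),\qquad
\|U\hat f-f\|\to0\quad(f\in C(I)). \label{link}
\end{equation}

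For $0<h\le1$ put
\begin{equation}
K=UQ_hU^*,\qquad G_0=h^{-1}(K-1),\qquad \Delta_h=h^{-1}(Q_h-1).
\end{equation}
Then $K1=K^*1=1$, and the kernel of $K$ is
\[
\kappa(x,y)=\sum_{i,i'}\chi_i(x)\,
\frac{\mathrm{Prob}(\Omega_i\cap\theta_h^{-1}\Omega_{i'})}{\pi_i\pi_{i'}}\,
\chi_{i'}(y).
\]
It is smooth and nonnegative, and it vanishes for $|x-y|>vh+4/l$. We always
take $l\ge4/h$, so that it vanishes for $|x-y|>2vh$. It follows that,
uniformly in $h$ and $l$,
\begin{equation}
\|G_0f\|\le2v\|f'\|,\qquad\|G_0^*f\|\le2v\|f'\| . \label{speed}
\end{equation}

For fixed $h$ and $\phi\in\cB$, the difference
$G_0U\phi-U\Delta_h\phi=h^{-1}UQ_h(U^*U\phi-\phi)$ tends to zero as
$l\to\infty$. By induction, so does $G_0^nU\phi-U\Delta_h^n\phi$. Since
$\|G_0\|,\|\Delta_h\|\le2/h$, we may sum power series. For every entire
function $F$ we obtain
\begin{equation}
\|F(G_0)U\phi-UF(\Delta_h)\phi\|\to0,\qquad
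\|F(G_0)f-UF(\Delta_h)\hat f\|\to0\qquad(l\to\infty). \label{transfer}
\end{equation}

\subsubsection{Approximate matching}

The space $\sum_mT^mV$ is a finitely generated module over the real
polynomials in $T$. It is therefore the direct sum of a finite-dimensional
invariant space $V_0$ and a free module with generators $f_1,\dots,f_d$.
Either part may be absent. Let $\varphi$ be a column vector whose entries form
a basis of $V_0$, so that $T\varphi=\Gamma\varphi$ for a real matrix $\Gamma$.
By the injectivity assumption, $\Gamma=e^{\Theta}$ for a complex matrix
$\Theta$. Choose $M$ so that
\[
V\subset V_1=V_0+\mathrm{span}\{T^mf_i:0\le m<M\}.
\]
Let $g_\alpha$ list the entries of $\varphi$ and the functions $T^mf_i$ with
$0\le m\le M$. They are smooth, linearly independent and of zero mean. Let
$V_2$ be their span, and let $g_\alpha^*\in V_2$ be the dual basis in
$L^2(\mu)$. These objects are now fixed.

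\medskip\noindent
\emph{Claim.} For every $\epsilon>0$ there are $h\le\epsilon$, $l\ge4/h$, a
correction $R_1$ of size $\epsilon$, and a linear map $\iota$ from $V_2$ to
the smooth functions of zero mean, such that $G_1=G_0+R_1$ and
$e_\alpha=\iota g_\alpha-g_\alpha$ satisfy
\begin{equation}
e^{G_1}\iota=\iota\,T\ \text{ on }V_1,\qquad
\|e_\alpha\|+\|G_1e_\alpha\|\le\epsilon . \label{claim}
\end{equation}
\medskip

We choose first an integer $n$, then $h$, and finally $l$.

We start with $V_0$. By Eqs.~(\ref{dilation}) and (\ref{regular}),
$u(t)=e^{-t\Theta}Q_t\hat\varphi$ is continuously differentiable and has
period one. Since $Q_tu(s)=e^{t\Theta}u(s+t)$, its Fourier coefficients
$\psi_\nu=\int_0^1e^{-2\pi i\nu s}u(s)\,ds$ satisfy
\begin{equation}
Q_t\psi_\nu=e^{t(\Theta+2\pi i\nu)}\psi_\nu . \label{alias}
\end{equation}
Define
\[
\Psi=\mathrm{Re}\sum_{|\nu|<n}(1-|\nu|/n)\,\psi_\nu .
\]
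As $\Gamma$ is real, $Q_1\Psi=\Gamma\Psi$. Fej\'er's theorem, applied to $u$
and to $u'$, shows that $Q_t\Psi\to Q_t\hat\varphi$ in $C^1[0,1]$ as
$n\to\infty$. We can thus fix $n$ so that, entry by entry,
\begin{equation}
\|\Psi-\hat\varphi\|+\|\Delta_h(\Psi-\hat\varphi)\|\le\epsilon/2
\qquad\text{for all }h\le1. \label{fejer}
\end{equation}

Let $Y\subset\cB$ be the span of the real and imaginary parts of the entries
of the $\psi_\nu$ with $|\nu|<n$. Its elements have zero mean. By
Eq.~(\ref{alias}) it is invariant, and $Q_t=e^{tZ}$ on it for a linear map
$Z$. Let $y_\beta$ be a basis of $Y$. By Eq.~(\ref{link}), the Gram matrix of
the $Uy_\beta$ in $L^2(\mu)$ tends to the nonsingular Gram matrix of the
$y_\beta$. For large $l$ the $Uy_\beta$ therefore have a dual basis
$y_\beta^*$ within their span, with $\|y^*_\beta\|$ bounded independently of
$h$ and $l$. Set
\begin{equation}
R_1=\sum_\beta\,(UZy_\beta-G_0Uy_\beta)\otimes y_\beta^* .
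\end{equation}
By Eq.~(\ref{transfer}),
\[
\limsup_{l\to\infty}\|UZy_\beta-G_0Uy_\beta\|\le\|(Z-\Delta_h)y_\beta\|=O(h).
\]
Hence $R_1$ is a correction of size $O(h)$, provided that $l$ is large enough
in terms of $h$. By construction $G_1U=UZ$ on $Y$, so that
$e^{G_1}U\Psi=UQ_1\Psi=\Gamma\,U\Psi$. The first part of Eq.~(\ref{claim})
then holds for
\begin{equation}
\iota\varphi=U\Psi,\qquad \iota\,T^mf_i=e^{mG_1}f_i\quad(0\le m\le M).
\end{equation}
These functions are smooth and have zero mean.

It remains to bound the errors. For the entries of $\varphi$, the bound in
Eq.~(\ref{claim}) follows, for small $h$ and large $l$, from
Eqs.~(\ref{transfer}) and (\ref{fejer}) and from $\|R_1\|=O(h)$.

Now let $g_\alpha=T^mf$, where $f$ is one of the $f_i$. Since $e^{tG_0}$ is a
contraction, the Dyson series gives
$\|e^{mG_1}-e^{mG_0}\|\le e^{m\|R_1\|}-1=O(h)$. Write
$G_1e^{mG_1}f=e^{mG_1}G_1f$ and use Eq.~(\ref{speed}). We find
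\[
e_\alpha=e^{mG_0}f-T^mf+O(h),\qquad
G_1e_\alpha=G_0(e^{mG_0}f-T^mf)+O(h).
\]
By Eqs.~(\ref{transfer}) and (\ref{dilation}), the upper limits as
$l\to\infty$ of the norms of the two main terms are at most
\begin{equation}
\|(e^{m\Delta_h}-Q_m)\hat f\|\qquad\text{and}\qquad
\|\Delta_h(e^{m\Delta_h}-Q_m)\hat f\|. \label{poisson}
\end{equation}
The operator $e^{m\Delta_h}$ is the average of $Q_t$ when $t/h$ is a Poisson
variable of mean $m/h$. This random time has mean $m$ and variance $mh$. By
Eq.~(\ref{regular}), both $Q_t\hat f$ and $\Delta_hQ_t\hat f$ are Lipschitz in
$t$, uniformly in $h$. So both quantities in Eq.~(\ref{poisson}) are
$O(\sqrt h)$. Taking $h$ small and then $l$ large proves the claim.

\subsubsection{Exact matching}

The remaining error is removed by a similarity transformation. Put
\begin{equation}
S=1+\sum_\alpha e_\alpha\otimes g_\alpha^*,\qquad G=S^{-1}G_1S .
\end{equation}
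For small $\epsilon$, $S$ is invertible on $C(I)$ and $\|S^{-1}\|\le2$. Both
$S$ and $S^{-1}$ preserve smoothness, constants and means. Since $S=\iota$ on
$V_2$, for $f\in V_1$ we have
\[
e^Gf=S^{-1}e^{G_1}\iota f=S^{-1}\iota\,Tf=Tf .
\]
Furthermore,
\begin{equation}
G-G_1=S^{-1}(G_1S-SG_1)=\sum_\alpha\Big[(S^{-1}G_1e_\alpha)\otimes g_\alpha^*
-(S^{-1}e_\alpha)\otimes G_1^*g_\alpha^*\Big].
\end{equation}
The norm of $G_1$ may be as large as $1/h$, but Eq.~(\ref{speed}) bounds
$\|G_1^*g_\alpha^*\|$ independently of $\epsilon\le1$. By Eq.~(\ref{claim}),
$G-G_1$ is thus a correction of size $O(\epsilon)$. Taking
$R=R_1+(G-G_1)$ and $\epsilon$ small enough, we obtain Eq.~(\ref{goal}). This
proves Theorem~\ref{t:general}.\fin

\section{Linear drift}
\label{s:linear}

Consider the Ornstein-Uhlenbeck process on the whole line, $D_1=-ax$ and
$D_2=C$ with $a,C>0$. Its finite-time coefficients are the polynomials
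computed in Refs.~\cite{riera,source}.

\begin{theorem}\label{t:ou}
Let $\tau,L>0$ and $N\ge1$. There are a compact interval $I\supset[-L,L]$, an
absolutely continuous law $\mu$ with support $I$, and a smooth $j>0$, such
that the jump process (\ref{master}) has stationary law $\mu$ and has the
Ornstein-Uhlenbeck values of $\tilde D_k(x,m\tau)$ for all $k\le N$, all
$x\in I$ and all integers $m\ge1$. The first $N$ moments of $\mu$ are those of
the Ornstein-Uhlenbeck stationary law.
\end{theorem}

\noindent\emph{Proof.}
Scale $x$ so that $C=a$, and put $z=e^{-a\tau}$. The Ornstein-Uhlenbeck
transition operator multiplies the Hermite polynomial $H_k$ of the standard
Gaussian law by $z^k$.

We may enlarge $L$. Restrict the centered Gaussian density of variance $1-z^2$
to $[-L,L]$. For large $L$, its moments of orders $0,\dots,N$ can be restored
by adding a small smooth function supported in $[-1,1]$, without losing
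positivity. Let $\sigma:[0,1]\to[-L,L]$ be the quantile function of the
result. It is smooth and $\sigma'>0$. On
$I'=[-2L/(1-z),\,2L/(1-z)]$ we look for
\[
\Phi(x,\xi)=zx+\sigma(\xi)+\sum_{i=0}^{N-1}c_i(x,\gamma)\,\sigma(\xi)^i
\]
such that
\begin{equation}
\int_0^1H_k(\Phi(x,\xi))\,d\xi=e^{\gamma\tau}z^kH_k(x),\qquad k=1,\dots,N.
\label{hermite}
\end{equation}
For $\gamma=0$ this holds with $c_i=0$. The Jacobian with respect to the $c_i$
is then $\int_0^1H_k'(zx+\sigma)\,\sigma^i\,d\xi$. It is nonsingular, because
it is the matrix of scalar products between two bases of the polynomials in
$\sigma$ of degree less than $N$. By the implicit function theorem and
compactness, for small $\gamma$ there are smooth solutions $c_i$, which tend
to zero in $C^1(I')$ with $\gamma$.

Fix a small $\gamma\in(0,a)$. Then $\Phi$ takes values in $I'$, with
$\partial_\xi\Phi>0$ and $0<\partial_x\Phi\le\rho<1$. Let $x_-$ and $x_+$ be
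the fixed points of $\Phi(\cdot,0)$ and $\Phi(\cdot,1)$. They are close to
$\mp L/(1-z)$, so $I=[x_-,x_+]$ contains $[-L,L]$, and by monotonicity $I$ is
invariant. The invariant law $\mu$ is absolutely continuous because
$\partial_\xi\Phi>0$. Its support is the image of the connected set
$[0,1]^{\mathbb N}$ under the continuous map
$(\xi_1,\xi_2,\dots)\mapsto\lim_n\Phi(\cdot,\xi_1)\circ\dots\circ
\Phi(\cdot,\xi_n)(x_-)$. It contains $x_\pm$, and so it equals $I$.

Integrating Eq.~(\ref{hermite}) with respect to $\mu$ gives $\mu(H_k)=0$ for
$1\le k\le N$, which is the statement on stationary moments. The operator
(\ref{split}) therefore satisfies $PH_k=z^kH_k$. Theorem~\ref{t:general},
applied to the polynomials of degree at most $N$, yields
$e^{\tau\cA}H_k=z^kH_k$. Iteration gives all multiples of $\tau$.\fin

\medskip
The frequencies $2\pi\nu/\tau$ in Eq.~(\ref{alias}) cannot be avoided. This
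restores a form of Pawula's theorem when the jump rate is bounded in advance.

\begin{proposition}\label{p:rate}
Suppose that a jump process (\ref{master}) on a compact interval has total
jump rate at most $\Lambda$, and has the Ornstein-Uhlenbeck values of
$\tilde D_k(x,\tau)$ for $k\le4$ and all $x$ in the interval. Then $\cA$ has a
nonreal eigenvalue, and
\begin{equation}
\Lambda\ge\frac{\pi^2}{2a\tau^2}.
\end{equation}
\end{proposition}

\noindent\emph{Proof.}
For $1\le k\le4$, the function $t\mapsto e^{kat}e^{t\cA}H_k$ has period
$\tau$. If all four were constant, $\cA$ would act as the Ornstein-Uhlenbeck
generator on polynomials of degree at most four. This would give $D_4=0$ and
$D_2=C>0$, which is impossible for Eq.~(\ref{master}). Some Fourier
coefficient is therefore an eigenfunction of $\cA$ with eigenvalue
$\lambda=-ka+2\pi i\nu/\tau$, where $\nu\ne0$. Since $1+\cA/\Lambda$ is a
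Markov operator, $|\lambda+\Lambda|\le\Lambda$. Hence
$4\pi^2/\tau^2\le|\lambda|^2\le2ka\Lambda\le8a\Lambda$.\fin

\section{Nonlinear drift}
\label{s:nonlinear}

Now let $D_1$ and $D_2>0$ be arbitrary smooth functions on $I$, and take
Eq.~(\ref{langevin}) with reflecting ends. Let $P_\tau$ be its transition
operator, $\mu(dx)=P_{st}(x)\,dx$ its stationary law, and $\lambda_1>0$ its
slowest relaxation rate.

\subsubsection{Smooth jump rates}

We call a pair $(\tau,\gamma)$ \emph{admissible} if, for every
finite-dimensional $V\subset C^\infty(I)$ and every $\eta\in(0,\gamma)$, there
is a smooth $j$ obeying Eq.~(\ref{rates}) such that the jump process
(\ref{master}) has stationary density $P_{st}$ and $e^{\tau\cA}=P_\tau$ on $V$.

\begin{theorem}\label{t:langevin}
(i) Suppose that
\begin{equation}
\frac{d}{dx}\,\frac{D_1-D_2'/2}{\sqrt{D_2}}<0\quad\text{on }I. \label{mono}
\end{equation}
Then for every $\tau>0$ there is $\gamma_0>0$ such that $(\tau,\gamma)$ is
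admissible for $0<\gamma\le\gamma_0$.

(ii) Without Eq.~(\ref{mono}), for every $\gamma_0\in(0,\lambda_1)$ there is
$\tau_0$ such that $(\tau,\gamma)$ is admissible for $\tau\ge\tau_0$ and
$0<\gamma\le\gamma_0$.

In both cases, for any $N$ and $M$, the jump process can be chosen to have the
same $\tilde D_k(x,m\tau)$ as the Langevin equation for all $k\le N$,
$1\le m\le M$ and $x\in I$.
\end{theorem}

\noindent\emph{Proof.}
The transition density with respect to $\mu$ is smooth and strictly positive
on $I\times I$. It has the Sturm-Liouville expansion
\begin{equation}
p(x,y)=1+\sum_{n\ge1}e^{-\lambda_n\tau}\phi_n(x)\phi_n(y), \label{sturm}
\end{equation}
where $\lambda_n$ grows like $n^2$, $\|\phi_n\|=O(1)$ and $\|\phi_n'\|=O(n)$.
In particular $P_\tau$ is injective. Put $q=1+e^{\gamma\tau}(p-1)$, and
suppose that for some continuous $w>0$
\begin{equation}
w(y)\,\Big|\int_{x_-}^y\partial_xq(x,y')\,\mu(dy')\Big|
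<w(x)\,q(x,y)\,P_{st}(y)\qquad\text{on }I\times I. \label{criterion}
\end{equation}
Then $q$ is a positive transition density that leaves $\mu$ invariant. Its
conditional quantiles, defined by
$\int_{x_-}^{\Phi(x,\xi)}q(x,y)\mu(dy)=\xi$, form a smooth map $\Phi$.
Implicit differentiation and compactness turn Eq.~(\ref{criterion}) into
Eq.~(\ref{contract}). The operator (\ref{split}) is $P_\tau$, so
$(\tau,\gamma)$ is admissible by Theorem~\ref{t:general}. It remains to verify
Eq.~(\ref{criterion}).

(i) Take $w=D_2^{-1/2}$. In the variable $s=\int^xw$ the noise is additive,
and the drift is $(D_1-D_2'/2)/\sqrt{D_2}$. By Eq.~(\ref{mono}) its slope in
$s$ is at most $-c$, for some $c>0$. Drive two solutions with the same noise.
Reflection can only bring them closer, so their distance at time $\tau$ is
almost surely at most $e^{-c\tau}$ times the initial one. The same bound then
holds for the distance between corresponding quantiles. This is
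Eq.~(\ref{contract}) for $\gamma=0$, with $\rho=e^{-c\tau}$. Thus
Eq.~(\ref{criterion}) holds for $\gamma=0$, and by continuity for all small
$\gamma$.

(ii) By Eq.~(\ref{sturm}), for $\tau\ge1$ and $\gamma\le\gamma_0$ both $q-1$
and $\partial_xq$ are $O(e^{-(\lambda_1-\gamma_0)\tau})$, uniformly on
$I\times I$. Hence Eq.~(\ref{criterion}) holds with $w=1$ for large $\tau$.

For the last assertion, take for $V$ the span of the functions $P_\tau^mx^k$
with $0\le k\le N$ and $0\le m<M$.\fin

\medskip
Condition (\ref{mono}) covers several of the models of Ref.~\cite{source},
wherever the reflecting ends are placed within the region $D_2>0$:
\begin{itemize}
\item the additive-multiplicative process, $D_1=-ax$ and $D_2=Ax^2+C$, with
$a,C>0$ and $A\ge0$;
\item the Feller process, $D_1=-ax+b$ and $D_2=Bx$, with $a,B>0$ and
$b\ge B/2$;
\item the single-well cubic drift, $D_1=-ax-bx^3$ and $D_2=C$, with $a,C>0$
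and $b\ge0$.
\end{itemize}
The bistable case $a<0$, $b>0$ falls under part (ii).

The constants $\gamma_0$ and $\tau_0$ do not depend on $N$ or $M$. By
Eq.~(\ref{rates}), the intrinsic coefficients of the jump process satisfy
\begin{equation}
\Big|k!\,D_k^{jump}(x)-\gamma\int(y-x)^k\mu(dy)\Big|\le\eta\,|I|^{k-2},
\qquad k\ge2 .
\end{equation}
For fixed $\gamma$ and small $\eta$, the coefficient $D_4^{jump}$ therefore
stays bounded away from zero however many orders are matched. If $\gamma$ is
also small, $D_2^{jump}$ is as small as we please, although $\tilde D_2$ keeps
its Langevin value.

Near the independence limit the long jumps are not rare, since part (ii)
allows any rate below $\lambda_1$. This bound is optimal. If $j\ge\gamma'$,
then $\cA-\gamma'(\Pi-1)$ is a Markov generator that preserves $\mu$, so
$\|e^{\tau\cA}\phi_1\|\le e^{-\gamma'\tau}\|\phi_1\|$. Matching $\phi_1$
requires $\gamma'\le\lambda_1$.

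\subsubsection{Forced jumps}

Theorem~\ref{t:langevin} does not cover short sampling intervals when
Eq.~(\ref{mono}) fails. For that case we have a weaker result, with a less
regular process and no claim on the stationary density.

\begin{proposition}\label{p:forced}
For any smooth $D_1$ and $D_2>0$ on $I$, any $\tau>0$ and any
finite-dimensional $V\subset C^\infty(I)$, there is a time-homogeneous,
piecewise deterministic Markov process on $[x_-,x_+)$, with jumps, whose
conditional expectations at lag $\tau$ equal $P_\tau f$ for all $f\in V$.
\end{proposition}

\noindent\emph{Proof.}
Take $I=[0,1]$, $\tau=1$ and $1\in V$. Write $x=(i+s)/n$, with
$i=0,\dots,n-1$ and phase $s\in[0,1)$. For $s\in[0,1]$, let $f^s$ be the
vector with entries $f((i+s)/n)$. Choose a basis $g_\alpha$ of $V+P_1V$ that
starts with the constant $1$ and contains a basis of $V$. For large $n$ the
vectors $g_\alpha^0$ have dual row vectors $d_\alpha$ with entries $O(1/n)$,
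because their Gram matrix divided by $n$ has a nonsingular limit.

The probabilities for the diffusion to go from $i/n$ to $[i'/n,(i'+1)/n)$ in
unit time form a stochastic matrix. It sends $f^0$ to $(P_1f)^0+O(1/n)$. For
each $g_\alpha\in V$, subtract from it the product of this error with
$d_\alpha$, which has entries $O(n^{-2})$. We obtain a stochastic matrix
$\mathsf P$ with $\mathsf Pf^0=(P_1f)^0$ for $f\in V$. Its entries lie between
two fixed positive multiples of $1/n$. So do those of the matrix $\Pi_n$ whose
rows all equal the stationary vector of $\mathsf P$. For a small $\gamma>0$,
independent of $n$, the same is true of
$\mathsf T=\Pi_n+e^\gamma(\mathsf P-\Pi_n)$. The matrix
$\mathsf E=\gamma(\Pi_n-1)$ commutes with $\mathsf T$, and
$\mathsf Te^{\mathsf E}=\mathsf P$.

Let $S_s=1+\sum_\alpha(g_\alpha^s-g_\alpha^0)\,d_\alpha$, so that
$S_sf^0=f^s$ on $V+P_1V$. The entries of $S_s-1$, $S_s^{-1}-1$ and
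$\dot S_s$ are $O(n^{-2})$. Hence, for large $n$, the matrix $S_1\mathsf T$ is
stochastic with positive entries, and
\[
\mathsf E_s=S_s\mathsf ES_s^{-1}-\dot S_sS_s^{-1}
\]
has zero row sums and positive off-diagonal entries.

Let the phase grow at unit speed while the index $i$ jumps with rate matrix
$\mathsf E_s$. When the phase reaches $1$, reset it to $0$ and draw a new
index according to $S_1\mathsf T$. The propagator from phase $s$ to phase
$s'\ge s$ is $S_se^{(s'-s)\mathsf E}S_{s'}^{-1}$, and $S_0=1$. After unit time
the phase is again $s$, and the index has transition matrix
\[
S_se^{(1-s)\mathsf E}S_1^{-1}\;S_1\mathsf T\;e^{s\mathsf E}S_s^{-1}
=S_s\mathsf PS_s^{-1}.
\]
This sends $f^s$ to $(P_1f)^s$ for every $f\in V$.\fin

\section{Final remarks}

For the processes of Theorems~\ref{t:ou} and \ref{t:langevin}, no finite
number of KM coefficients at a fixed sampling interval can play the role that
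$D_4$ plays in Pawula's theorem. Finite-time formulas remain a valid way of
rejecting a Langevin model, but exact agreement with them does not establish
that the paths are continuous.

In the setting of Theorem~\ref{t:langevin}, several customary additional
checks do not help. The imitating process is Markovian and ergodic, and it has
the right stationary density. Any finite list of multi-time polynomial
correlations at the sampling times can be matched too, by including nested
functions such as $x^kP_\tau x^{k'}$ in $V$.

Other information does help. The complete transition law separates the two
processes, since a master equation with bounded rates leaves an atom at the
starting point. Prior bounds on the dynamics can also do so, as
Proposition~\ref{p:rate} shows. Our rates are large for short jumps and vary
on a fine scale, and both features depend on $N$. We have not determined
whether smooth rates suffice for bistable drifts at short sampling intervals,
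nor whether the imitating process can be made to live on the whole line.

\end{document}
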